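# On the rate of convergence of Greedy Rank-One Updates for banded linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the rate of convergence of the Greedy Rank-One Update Algorithm for invertible systems whose normal matrix is banded in all tensor indices but the last, and well conditioned after a block diagonal scaling. Our upper bounds do not depend on the size of the system. They hold for exact steps, and for stationary steps that achieve a fixed fraction $\tau$ of the optimal gain. For localized data the rate is governed by the dimension $D$ of the band pattern. With two factors and $D=1$, the residual is $O(\exp(-cn^{1/3}))$. For separable matrices with commuting factors it decays faster than every power if $D=2$, and is $O(n^{-\alpha})$ for every $\alpha<1/(D-2)$ if $D\ge3$. We prove that the exponents $1/3$ and $1/(D-2)$ cannot be improved in this class of steps. For $D\geq3$ the convergence can be merely algebraic even when $\tau$ and the condition number are arbitrarily close to one. The lower bounds do not cover exact steps. We also treat Alternating Least Squares with a random start in the case $D=1$, and give applications to parametric systems and to Finite Element discretizations.

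## 1 Introduction

In [2] Ammar, Mokdad, Chinesta and Keunings proposed to solve high-dimensional problems by adding one product of one-dimensional functions at a time. The method is now called the Proper Generalized Decomposition (PGD). In [1] Ammar, Chinesta and Falcó formulated it as a Greedy Rank-One Update Algorithm for a system $Au=f$, and proved that it converges for every invertible $A$. They wrote the relative residual as a product of sines of angles, but did not bound these angles. Their closing remark is that the efficiency depends on the form of the matrix, for instance on its being tridiagonal or sparse.

The purpose of this work is to turn that remark into convergence rates that do not depend on the size of the system.

The known rates of this kind come from the theory of the Pure Greedy Algorithm for general dictionaries. The bound $n^{-1/6}$ of DeVore and Temlyakov [8] was applied to tensor products by Le Bris, Lelièvre and Maday [13] and by Figueroa and Süli [10]. Sil'nichenko improved the exponent to about $0.182$, and Klusowski and Siegel [11] showed that this is the limit of the general theory. For parametric problems, convergence is proved in [3], where the rate is left for future work, and an inverse logarithmic rate for a sampled variant is obtained in [5]. Near-optimal ranks are available for methods that recompress their iterates [4]. The greedy algorithm never revises a term, so nothing obviously prevents it from destroying the regularity of the error.

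We show that this regularity is controlled by the dimension $D$ of the band pattern. For localized data, and under the hypotheses of Section 2, our results are the following. The parameter $\tau$ measures the quality of each step, and $\tau=1$ is the algorithm of [1].

| | Upper bound, all $0<\tau\le1$ | Lower bound, for some system and run |
|---|---|---|
| $D=1$ | $\exp(-cn^{1/3})$ | $\exp(-Cn^{1/3})$ for each $\tau<1$ |
| $D=2$ | $n^{-\alpha}$ for all $\alpha$ | $\exp(-C\log^2n)$ for each $\tau<1$ |
| $D\ge3$ | $n^{-\alpha}$ for all $\alpha<\frac1{D-2}$ | $n^{-C}$ for each $\tau<1$; $n^{-\alpha}$ for each $\alpha>\frac1{D-2}$ and small $\tau$ |

The first row requires two factors. The others require a separable matrix with commuting factors or, when $D=2$, a separable matrix comparable to a Laplacian. For data of finite smoothness, in the ranges stated below, the algorithm attains the same algebraic rate as truncation of the exact solution.

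The reason for the transition is simple. We prove that $n$ steps spread the error over about $\sqrt n$ further levels of the band pattern. An error that lives on $m$ levels is halved in about $m^D$ steps, and in that time it can spread by $m^{D/2}$. Thus $D=2$ is critical. The use of exponential weights comes from Combes and Thomas [6] and Davies [7]; see also [9]. The lower bounds use the classical fact that slowly turning projections rotate a vector with little loss, as in [12].

This paper is organized as follows. In Section 2 we state the main results and prove the upper bounds. Section 3 contains the lower bounds. In Section 4 we study Alternating Least Squares (ALS), and in Section 5 we give examples, including the model problem of [1]. We end with some remarks.

## 2 Definitions and Statement of Main Results

Let $d\ge2$, and let $A$ be an invertible matrix acting on $\mathbb R^{N_1}\otimes\cdots\otimes\mathbb R^{N_d}$. We denote by $\mathcal S_1$ the set of tensors $x_1\otimes\cdots\otimes x_d$. Put $u=A^{-1}f$ and $M=A^TA$. For a positive definite matrix $H$ we write $\|v\|_H=\langle Hv,v\rangle^{1/2}$. We also define
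$$\|g\|_*=\max\{\langle g,v\rangle: v\in\mathcal S_1,\ \|v\|_M\le1\}\le\|g\|_{M^{-1}}.$$
The energy version of the algorithm, for a positive definite system with matrix $M$, is the case $A=M^{1/2}$.

Given $y_1,y_2,\ldots\in\mathcal S_1$, let
$$e_n=u-\sum_{j\le n}y_j,\qquad \varepsilon_n=\|e_n\|_M .$$
Thus $\varepsilon_n$ is the Euclidean norm of the residual.

**Definition 1** Let $0<\tau\le1$. The sequence $\{y_n\}$ is a *$\tau$-greedy run* if each $y_n=x_1\otimes\cdots\otimes x_d$ satisfies:

- (G1) for each $k<d$, $y_n$ is the $M$-orthogonal projection of $e_{n-1}$ on $x_1\otimes\cdots\otimes x_{k-1}\otimes\mathbb R^{N_k}\otimes x_{k+1}\otimes\cdots\otimes x_d$;
- (G2) $\|y_n\|_M^2\ge\tau\|Me_{n-1}\|_*^2$.

The algorithm of [1] produces a 1-greedy run. Condition (G2) is the usual weak greedy condition [14]. For $d=2$, (G1) only says that the last ALS update concerns $x_1$. As long as $e_{n-1}\neq0$, the angles $\theta_n$ of [1] satisfy
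$$\varepsilon_n=\varepsilon_{n-1}\sin\theta_n,\qquad \cos^2\theta_n\ge\tau\gamma_{n-1},\qquad\text{where }\gamma_n=\|Me_n\|_*^2/\varepsilon_n^2. \tag{1}$$

**Definition 2** Let $D,b,\kappa\ge1$. The system is *$(D,b,\kappa)$-banded* if there are level functions $\ell_k:\{1,\dots,N_k\}\to\mathbb N_0$, for $k<d$, such that:

- (B1) an entry of $M$ vanishes whenever its multi-indices $i,j$ satisfy $|\ell_k(i_k)-\ell_k(j_k)|>1$ for some $k<d$;
- (B2) for every $m\geq 0$, at most $b(m+1)^D$ multi-indices $(i_1,\dots,i_{d-1})$ satisfy $\max_k\ell_k(i_k)\le m$;
- (B3) $G\le M\le\kappa G$ for a positive definite block diagonal matrix $G$, with one $N_d\times N_d$ block for each $(i_1,\dots,i_{d-1})$.

If $A$ is banded in the first $d-1$ indices, then (B1) and (B2) hold with $D=d-1$, after grouping indices into levels. No symmetry of $A$ is needed, and $N_d$ is arbitrary. Definition 1 is invariant under a change of basis in each factor. It is therefore enough that Definition 2 hold in some product basis, which the algorithm need not know.

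Let $L_k$ be multiplication by $\ell_k(i_k)$, let $L=\max_{k<d}L_k$, and let $\Pi_m$ be the coordinate projection on $\{L\le m\}$. All these operators commute with $G$, and $\Pi_m$ is a Kronecker product. We say that $v$ has *level at most $m$* if $\Pi_mv=v$. Put
$$\sigma_m=\|(I-\Pi_m)u\|_M,\qquad \|v\|_{(s)}=\|(1+L)^sv\|_G .$$
The constants $c,C>0$ may depend on the parameters in the hypotheses. They never depend on $n$ or on $N_1,\dots,N_d$.

**Theorem 1** *Let $d=2$ and let the system be $(1,b,\kappa)$-banded. For every $\tau$-greedy run and all integers $1\le m\le n$,*
$$\varepsilon_{2n}\le\max\Big\{2\omega,\ e^{-\tau n/(24\kappa bm)}\varepsilon_n\Big\},\qquad \omega=\sqrt\kappa\,\sigma_m+\kappa\, e^{-m^2/(32\kappa^2n)}\varepsilon_0. \tag{2}$$
*Moreover, if $\varepsilon_0\le U$, the following hold.*

*(a) If $\sigma_m\le Um^{-s}$ for some $s>0$ and all $m\ge1$, then $\varepsilon_n\le CUn^{-s}$.*

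*(b) If $\sigma_m\le Ue^{-\mu m}$ for some $\mu>0$ and all $m\geq1$, then $\varepsilon_n\le CU\exp(-c(n/b^2)^{1/3})$, with $c,C$ independent of $b$.*

For $D\ge2$ we assume that $M$ is separable,
$$M=\sum_{j=1}^R M_1^j\otimes\cdots\otimes M_d^j,$$
and that one of the following conditions holds.

- (C) $G=I\otimes\cdots\otimes I\otimes G_d$, and for each $k<d$ the matrices $M_k^1,\dots,M_k^R$ commute.
- (L) $G=\sum_{k=1}^d I\otimes\cdots\otimes\Lambda_k\otimes\cdots\otimes I$, where $\Lambda_d\ge0$ and, for $k<d$, $\Lambda_k$ is diagonal with $1\le(\Lambda_k)_{ii}\le(2+\ell_k(i))^R$.

**Theorem 2** *Let the system be $(D,b,\kappa)$-banded and separable, and let $s\ge1$. Assume either (L) and $D\le2$, or (C) and $s(D-2)<D$. Then every $\tau$-greedy run satisfies*
$$\sup_n\|e_n\|_{(s)}\le C\|u\|_{(s)},\qquad \varepsilon_n\le Cn^{-s/D}\|u\|_{(s)}. \tag{3}$$

The rate in (3) is that of the truncation $\Pi_mu$, whose rank is at most $b(m+1)^D$. No rank-$n$ method does better in general, as one sees by taking $d=2$, $A=I$, and for $u$ the identity matrix cut off at level $m$.

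Lemma 3 below shows that if $A^Tf$ has bounded level, then Theorem 1(b) applies and $\|u\|_{(s)}\le C\|f\|_2$ for every $s$. This gives the upper bounds in the table. The lower bounds are contained in the next result.

**Theorem 3** *Let $d=2$, let $D\ge1$ be an integer and let $\kappa>1$. In each case below there are constants $m_0,c,C$ with the following property. For every $n\ge2$ there are a $(D,2^D,\kappa)$-banded system satisfying (C) with $R=3^D$ and $G$ a multiple of $I$, a vector $f\neq0$ with $A^Tf$ of level at most $m_0$, and $n$ steps of a $\tau$-greedy run, such that:*

*(a) for $D=1$ and any given $\tau<1$, $\ \varepsilon_n\ge c\exp(-Cn^{1/3})\,\varepsilon_0$;*

*(b) for $D=2$ and any given $\tau<1$, $\ \varepsilon_n\ge c\exp(-C\log^2n)\,\varepsilon_0$;*

*(c) for $D\ge3$ and any given $\tau<1$, $\ \varepsilon_n\ge c\,n^{-C}\varepsilon_0$;*

*(d) for $D\ge3$, any given $\alpha>1/(D-2)$, and some $\tau>0$ independent of $n$, $\ \varepsilon_n\ge c\,n^{-\alpha}\varepsilon_0$.*

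In order to prove Theorem 1 we need four lemmas. In all of them the system is banded and $k<d$. For $\phi:\mathbb N_0\to\mathbb R$ we put $\Phi=\phi(L_k)$ and
$$\phi^\sharp(l)=\max\{|\phi(l')-\phi(l)|:l'\in\mathbb N_0,\ |l'-l|=1\}.$$

**Lemma 1** *For every $v$ we have $\|[M,\Phi]v\|_{G^{-1}}\le\kappa\|\phi^\sharp(L_k)v\|_G$.*

*Proof* By (B1), $\tilde M=G^{-1/2}MG^{-1/2}=M_{-1}+M_0+M_1$, where $M_j$ changes $L_k$ by $j$. The matrices $M_{\pm1}$ are Fourier coefficients of $t\mapsto e^{itL_k}(\tilde M-\frac\kappa2I)e^{-itL_k}$, so their norms are at most $\kappa/2$. Since
$$[\tilde M,\Phi]=\sum_\pm M_{\pm1}\big(\phi(L_k)-\phi(L_k\pm1)\big),$$
the lemma follows. □

The next lemma is the basis of all our upper bounds.

**Lemma 2** *Let $P$ be the $M$-orthogonal projection on $W=x_1\otimes\cdots\otimes\mathbb R^{N_k}\otimes\cdots\otimes x_d$, and let $v'=v-Pv$. Then*
$$\|\Phi v'\|_M^2\le\|\Phi v\|_M^2+\|[M,\Phi]v'\|_*^2. \tag{4}$$
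*If $\phi(l)=e^{\eta(l-m)_+}$ with $0\le\eta\le1/(4\kappa)$, then $\|\Phi v'\|_M\le e^{4\kappa^2\eta^2}\|\Phi v\|_M$.*

*Proof* Since $\Phi W\subset W$, we have $(I-P)\Phi v'=(I-P)\Phi v$. For $w\in W$ we also have $\langle Mv',\Phi w\rangle=0$, and hence $\langle M\Phi v',w\rangle=\langle[M,\Phi]v',w\rangle$. Because $W\subset\mathcal S_1$, this gives $\|P\Phi v'\|_M\le\|[M,\Phi]v'\|_*$. Now (4) follows from Pythagoras' theorem.

For the exponential weight, $\phi^\sharp\le2\eta\phi$. By Lemma 1 the last term of (4) is then at most $4\kappa^2\eta^2\|\Phi v'\|_M^2$. It remains to use $(1-t)^{-1/2}\le e^t$ for $0\le t\le1/2$. □

**Lemma 3** *If $Mu=A^Tf$ has level at most $m_0$, then $\sigma_m\le Ce^{-m/(4\kappa)}\varepsilon_0$, with $C$ depending only on $d,\kappa,m_0$.*

*Proof* Take $\phi(l)=e^{(l-m_0)_+/(4\kappa)}$, so that $\Phi Mu=Mu$. By Lemma 1,
$$\|\Phi u\|_M^2=\langle[M,\Phi]u,\Phi u\rangle+\langle Mu,\Phi u\rangle\le\tfrac12\|\Phi u\|_M^2+\varepsilon_0\|\Phi u\|_M .$$
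Thus $\|\Phi u\|_G\le2\varepsilon_0$ for each $k<d$, and the claim follows. □

**Lemma 4** *If $z$ is a sum of $p$ mutually $G$-orthogonal elements of $\mathcal S_1$, then*
$$|\langle g,z\rangle|\le\sqrt{\kappa p}\,\|g\|_*\|z\|_G. \tag{5}$$
*In consequence, if $\|(I-\Pi_m)e_n\|_M\le\varepsilon_n/2$, then $\gamma_n\ge1/(4\kappa b(m+1)^D)$.*

*Proof* The first claim follows from (B3) and the Cauchy–Schwarz inequality. For the second, $\Pi_me_n$ is the sum of its slices with $(i_1,\dots,i_{d-1})$ fixed. These are $G$-orthogonal and belong to $\mathcal S_1$. Hence
$$\tfrac12\varepsilon_n^2\le\langle Me_n,\Pi_me_n\rangle\le\sqrt{\kappa b(m+1)^D}\,\|Me_n\|_*\,\varepsilon_n. \qquad□$$

### Proof of Theorem 1

Fix the run. By (G1), $e_j=T_ju$, where $T_j$ is a product of $j$ operators $I-P$ as in Lemma 2. In particular, $T_j$ is a linear contraction for $\|\cdot\|_M$.

Apply Lemma 2 repeatedly to $v=\Pi_mu$, with $\eta=m/(16\kappa^2n)$. We have $\Phi v=v$ and $\|v\|_M\le\sqrt\kappa\,\varepsilon_0$. So, for $j\le2n$,
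$$\|(I-\Pi_{2m})T_jv\|_M\le\kappa\,e^{8\kappa^2\eta^2n-\eta m}\varepsilon_0=\kappa\, e^{-m^2/(32\kappa^2n)}\varepsilon_0 .$$
Also $\|(I-\Pi_{2m})T_j(u-v)\|_M\le\sqrt\kappa\,\sigma_m$. Therefore
$$\|(I-\Pi_{2m})e_j\|_M\le\omega\qquad(j\le2n). \tag{6}$$
If $\varepsilon_{2n}>2\omega$, Lemma 4 gives $\gamma_j\ge1/(12\kappa bm)$ for all $j\le2n$. Then (2) follows from (1).

To prove (a), take $m=\lceil\delta n\rceil$, with $\delta>0$ so small that the factor of $\varepsilon_n$ in (2) is at most $2^{-s-1}$ for all large $n$. Then $\varepsilon_{2n}\le CUn^{-s}+2^{-s-1}\varepsilon_n$. Induction over powers of two and the monotonicity of $\varepsilon_n$ give the result.

Statement (b) is trivial for $n<b^2$. Otherwise, take $m=\lceil(n^2/b)^{1/3}\rceil$ in (2). □

### Proof of Theorem 2

For $D\geq2$ the bound (6) is too weak. We shall use that the last term of (4) only involves rank-one test tensors, with which the residual has small correlation by (G2). The next lemma transfers this information from $Me_n$ to $e_n$.

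**Lemma 5** *Let $g$ be a sum of $2R$ elements of $\mathcal S_1$, and let $g$ have level at most $m$, where $m\ge1$. For every integer $J\ge1$ and every $n$,*
$$|\langle e_n,g\rangle|\le C\big(e^{-J}+\varrho^{(d-1)/2}\sqrt{\gamma_n}\big)\,\varepsilon_n\|g\|_{M^{-1}}, \tag{7}$$
*where $\varrho=CJ^R$ under (C), and $\varrho=(C\log(m+J))^{CJ}$ under (L).*

*Proof* Let $Q$ be symmetric with $\frac12G^{-1}\le Q\le2d\,G^{-1}$. The iteration
$$z_0=0,\qquad z_{j+1}=z_j+(2d\kappa)^{-1}Q(g-Mz_j)$$
contracts in $\|\cdot\|_M$ by the factor $1-1/(4d\kappa)$. After $J_1=\lceil4d\kappa J\rceil$ steps it gives $z$ with $\|M^{-1}g-z\|_M\le e^{-J}\|g\|_{M^{-1}}$. We claim that, for a suitable $Q$,
$$z\in U_1\otimes\cdots\otimes U_{d-1}\otimes\mathbb R^{N_d},\qquad \dim U_k\le\varrho .$$

Under (C) take $Q=G^{-1}$. Then $U_k$ is spanned by the monomials of degree at most $J_1$ in the commuting matrices $M_k^j$, applied to the $k$-th factors of the terms of $g$.

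Under (L), choose $p=O(\log(m+J))$ such that $\Lambda_k\le2^p$ on the levels up to $m+J_1$, for every $k<d$. On tensors of level at most $m+J_1$ put
$$Q=\sum_{i=0}^p2^{-i}\bigotimes_{k=1}^d\mathbf 1(\Lambda_k\le2^i)+I\otimes\cdots\otimes I\otimes\Lambda_d^{-1}\mathbf 1(\Lambda_d>2^p).$$
On the higher levels, which the iteration never reaches, put $Q=G^{-1}$. At a joint eigenvalue $(\lambda_1,\dots,\lambda_d)$, the displayed operator lies between $1/(2\max_k\lambda_k)$ and $2/\max_k\lambda_k$. So $Q$ has the required bounds. Each iteration multiplies the number of rank-one terms by at most $C(p+2)$, and the claim follows.

Choose orthonormal bases of the spaces $U_k$, and under (L) choose them also $\Lambda_k$-orthogonal. The corresponding slices of $z$ are $G$-orthogonal, so (5) applies with at most $\varrho^{d-1}$ terms. Writing
$$\langle e_n,g\rangle=\langle Me_n,M^{-1}g-z\rangle+\langle Me_n,z\rangle,$$
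we obtain (7). □

We only need to consider indices with $e_n\ne0$. Let $h\ge e^e\sqrt\kappa$, and define
$$\Phi_k=(h+L_k)^s,\qquad X_n^2=\sum_{k<d}\|\Phi_ke_n\|_M^2,\qquad K_n=(X_n/\varepsilon_n)^{1/s}.$$
Then $K_n\ge h/\sqrt\kappa$ and $\|(h+L)^se_n\|_G\le X_n$. Until $h$ is fixed, all constants are independent of it. We omit the index $n$ for the moment.

Since $\|(I-\Pi_m)e\|_M\le\sqrt\kappa\,m^{-s}X$, Lemma 4 with $m=(2\sqrt\kappa)^{1/s}K$ gives
$$\gamma\ge cK^{-D}. \tag{8}$$

Now let $\lambda\ge1$ and $m=\lambda K$. Our weight satisfies $\phi^\sharp(l)\le C(h+l)^{s-1}$, so Lemma 1 gives
$$\|[M,\Phi_k](I-\Pi_m)e\|_*\le CX/m .$$
For $v\in\mathcal S_1$ with $\|v\|_M=1$ we have
$$\langle[M,\Phi_k]\Pi_me,v\rangle=\langle e,g\rangle,\qquad g=-\Pi_m[M,\Phi_k]v .$$
The tensor $g$ is a sum of $2R$ elements of $\mathcal S_1$ and has level at most $m$. By Lemma 1 and duality, $\|g\|_{M^{-1}}\le C(h+m)^{s-1}\le Cm^{s-1}$. Since $m^{s-1}\varepsilon=\lambda^{s-1}X/K$, Lemma 5 yields
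$$\|[M,\Phi_k]e\|_*\le\frac{CX}{K}\Big(\lambda^{-1}+\lambda^{s-1}\big(e^{-J}+\varrho^{(d-1)/2}\sqrt\gamma\big)\Big). \tag{9}$$

We claim that
$$\|[M,\Phi_k]e\|_*\le CX\sqrt\gamma/\log K. \tag{10}$$

Assume (L) and $D\le2$. Take $\lambda=\log K$ and $J=\lceil s\log\log K\rceil$. Then $\varrho\le\exp(C(\log\log K)^2)$, and $K^{-1}\le C\sqrt\gamma$ by (8). Thus (9) implies (10).

Assume (C). Take $\lambda=\gamma^{-1/(2s)}$ and $J=1+\lceil\log(1/\gamma)\rceil$. By (8), $J\le C\log K$, and the right-hand side of (9) is at most
$$CXK^{-1}\gamma^{1/(2s)}(\log K)^C\le CX\sqrt\gamma\;K^{-1+\frac D2(1-\frac1s)}(\log K)^C .$$
The exponent of $K$ is negative precisely when $s(D-2)<D$. This proves (10).

By (G1) we may apply (4) for each $k<d$. Summing over $k$ and using (10), we get
$$X_n^2\le X_{n-1}^2+C_1X_n^2\,\gamma_n/\log^2K_n .$$
Fix $h$ so large that $C_1/\log^2(h/\sqrt\kappa)\le1/2$. Then
$$\log X_n\le\log X_{n-1}+C_1\gamma_n/\log^2K_n. \tag{11}$$

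Normalize $X_0=1$, so that $\varepsilon_0\le1$. Given $n$, let $n_0\le n$ be the last index with $X_{n_0}\le1$. For $n_0<j\le n$ we have $\log K_j\ge\max\{1,s^{-1}\log(1/\varepsilon_j)\}$.

Group these indices according to the integer $i\ge0$ for which $e^{-i-1}<\varepsilon_j\le e^{-i}$. By (1), $\tau\gamma_j\le\log(\varepsilon_j^2/\varepsilon_{j+1}^2)$. Using this for all indices of a group but the last, and $\gamma_j\le1$ for the last, we find that the sum of $\gamma_j$ over a group is at most $3/\tau$. Hence (11) gives
$$\log X_n\le\frac{3C_1}\tau\sum_{i\ge0}\frac1{\max\{1,i/s\}^2}\le C .$$
Since $X_n$ is comparable to $\|e_n\|_{(s)}$, this is the first inequality in (3).

Finally, (8) now gives $\gamma_n\ge c\,\varepsilon_n^{D/s}$. By (1),
$$\varepsilon_{n+1}^{-D/s}\ge\varepsilon_n^{-D/s}\Big(1+\frac{D\tau\gamma_n}{2s}\Big)\ge\varepsilon_n^{-D/s}+c,$$
and the second inequality follows. □

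## 3 Slowly Convergent Runs

In this section we prove Theorem 3. While the algorithm removes the large components of the error, small deviations in its steps will transport much smaller components to distant levels and split them. These become the large components of a later period. Tensors are regarded as matrices, and $\|\cdot\|_{\rm op}$ is the spectral norm.

Fix an integer $J\geq1$ and put $\beta=\cos\frac{J\pi}{2J+1}$. Note that $\beta\to0$ as $J\to\infty$.

For $j\ge1$ we define a weighted tree $\mathcal T_j$. Its vertices are called *cells*, and each cell $c$ has a position $\nu(c)\in\{0,\dots,2^j-1\}^D$. Each dyadic cube of side $2^r$, $0\le r\le j$, has a cell at its lowest corner, called a *node of scale $r$*. A node of scale $r\ge1$ is joined to each of its $2^D$ children by a separate path with $2^r$ edges. Along a path, consecutive positions differ by at most one in each coordinate. The first edge of a path has weight $2^{-D/2}\beta$, and the others have weight $\beta$. The leaves are the nodes of scale $0$.

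Take the disjoint union of $\mathcal T_{i_0},\dots,\mathcal T_{i_1}$, with $i_0$ and $i_1$ chosen below. The first factor is the space of real functions on the discrete torus $(\mathbb Z/2^{i_1+2}\mathbb Z)^D$, with basis $\delta_\nu$ and shifts $S^v$. The level of $\nu$ is its distance to $0$ in the maximum norm. The second factor is an orthogonal sum of planes $\mathbb R^2$, one for each cell. Let $E_{cc'}$ identify the plane of $c'$ with that of $c$, and let
$$M=I+\sum_{c\sim c'}\beta_{cc'}\,S^{\nu(c)-\nu(c')}\otimes E_{cc'} .$$
The sum is over ordered pairs of adjacent cells, and $\beta_{cc'}$ is the weight of the edge.

Collecting equal shifts, we see that $M$ is a sum of $3^D$ Kronecker products with commuting first factors. The map $M-I$ has norm at most $\delta=3^D(2^D+1)\beta$, both for $\|\cdot\|_2$ and for $\|\cdot\|_{\rm op}$. For large $J$, the matrices $A=M^{1/2}$ and $G=(1-\delta)I$ therefore satisfy the structural conditions of Theorem 3.

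A *state* is a tensor $e=\sum_c\delta_{\nu(c)}\otimes z_c$, with $z_c$ in the plane of $c$. For a state,
$$Me=\sum_c\delta_{\nu(c)}\otimes\rho_c,\qquad \rho_c=z_c+\sum_{c'\sim c}\beta_{cc'}z_{c'} .$$
A *move* $(c,\zeta)$, where $\zeta$ is a unit vector in the plane of $c$, subtracts $\langle\rho_c,\zeta\rangle\zeta$ from $z_c$. It does not increase $\|e\|_M$.

**Lemma 6** *Let $c$ be joined to $p\in\{1,2^D\}$ cells $c_1,\dots,c_p$ by edges of weight $\beta/\sqrt p$. Assume that the state vanishes on these $p$ cells and on all other neighbours of $\{c,c_1,\dots,c_p\}$. Let $a=|z_c|$, and let $k\ge1$ be an integer. Then at most $Ck$ moves at these cells lead to*
$$z_c=0,\qquad |z_{c_i}|=p^{-1/2}e^{-1/k}a\quad(1\le i\le p).$$
*The amplitudes at these cells stay below $Ca$ throughout.*

*Proof* Identify the planes with $\mathbb C$. A move at $c$ can multiply $\rho_c$ by $e^{i\varphi}\cos\varphi$, for any $|\varphi|\le\pi/2$. Two moves with angles $\pm\varphi$ give any factor in $[0,1]$. For $k'\geq5$, a sequence of $k'$ moves with $\varphi=\pi/k'$ gives the factor $-\cos^{k'}(\pi/k')$. Hence $k'+2$ moves give any factor $-t$ with $0\le t\le1-5/k'$.

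Treat the cells $c_i$ alike, and write $z_c=z$ and $z_{c_i}=z'/\sqrt p$. After scaling, we start from $(z,z')=(1,0)$. We can then perform the operations
$$z'\mapsto-\beta z-t(z'+\beta z),\qquad z\mapsto-\beta z'-t(z+\beta z').$$
Apply them alternately, in this order, with parameters $t_1,\dots,t_{2J}$. Let $F(t_1,\dots,t_{2J})$ be the final value of $z$.

For $t=1$ the operations are reflections for the form $z^2+2\beta zz'+z'^2$. The coordinate axes meet at the angle $\psi=J\pi/(2J+1)$. The $2J$ reflections rotate lines by $-2J\psi$, which equals $\psi$ modulo $\pi$. So they map $(1,0)$ to $(0,\epsilon)$, with $\epsilon=\pm1$.

Before the last reflection the point is $(-2\beta\epsilon,\epsilon)$. Therefore, at $\mathbf 1=(1,\dots,1)$,
$$F=0,\qquad \partial_{2J}F=\beta\epsilon,\qquad\partial_{2J-1}F=-2\beta(1-2\beta^2)\epsilon .$$
These two derivatives have opposite signs, so some vector $v$ with positive entries is orthogonal to $\nabla F(\mathbf 1)$. By the implicit function theorem, $\{F=0\}$ contains a curve $\mathbf 1-\xi v+O(\xi^2)$. Along it the final value of $|z'|$ is $1-O(\xi)$.

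Take $\xi=c_0/k$, with $c_0$ small. Then each operation costs $O(k)$ moves, and finally $z=0$ and $|z'|\ge e^{-1/k}$. Two more moves at each $c_i$ give equality. The last assertion holds because the energy of the $p+1$ cells does not increase. □

The moves of Lemma 6 have very small gain. The next lemma hides them among moves with large gain.

**Lemma 7** *Let $q+1\ge4$ be a power of two, and let $e$ be a state. Let $(c_i,\zeta_i)$, $0\le i\le q$, be moves at distinct, pairwise non-adjacent cells. Assume that $c_1,\dots,c_q$ have distinct positions, and that $|\langle\rho_{c_i},\zeta_i\rangle|\ge a'$ for $i\ge1$. Then these moves have the same total effect as $q+1$ steps that satisfy (G1), and (G2) with*
$$\tau=\frac{q-1}{q+1}\cdot\frac{1-\delta}{(1+\delta)^4}\cdot\frac{a'^2}{\|e\|_{\rm op}^2}. \tag{12}$$
*A single move with $|\langle\rho_c,\zeta\rangle|\ge a'$ is itself such a step.*

*Proof* Let $Z$ be the span of the $\zeta_i$. Since the cells are not adjacent, the $M$-inner product is the Euclidean one on $\mathbb R^{N_1}\otimes Z$. Using a Hadamard matrix, choose an orthonormal basis $w_0,\dots,w_q$ of $Z$ with $\langle w_j,\zeta_i\rangle^2=1/(q+1)$ for all $i,j$.

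The spaces $\mathbb R^{N_1}\otimes w_j$ are $M$-orthogonal. Hence the successive steps $y_j=((Me)w_j)\otimes w_j$ satisfy (G1), and their sum is the sum of the moves. At least $q-1$ of the cells $c_1,\dots,c_q$ have a position different from that of $c_0$. So
$$\|y_j\|_M^2\ge\frac{q-1}{q+1}\,a'^2 .$$

Each intermediate error has the form $e'=e(I-P)-((M-I)e)P$, where $P$ is an orthogonal projection in the second factor. Thus $\|e'\|_{\rm op}\le(1+\delta)\|e\|_{\rm op}$, and
$$\|Me'\|_*^2\le\frac{(1+\delta)^4}{1-\delta}\|e\|_{\rm op}^2 .$$
This proves (12). The same computation applies to a single move. □

### Proof of Theorem 3

We use parameters $0<\lambda<1$, $q$ as in Lemma 7, and an even integer $T$. When $D\ge3$ we also use an integer $k\geq1$ and a number $0<\mu<(D-2)/D$. Choose $i_0\ge1$ with $2^{Di_0}\ge q$. Define $k_r$, $T_i$ and $i(j,r)$ by the following table.

| | $k_r$ | $T_i$ | $i(j,r)$ |
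|---|---|---|---|
| $D=1$ | $\lceil2^{r/2}\rceil$ | $T\lceil2^{i/2}\rceil$ | $j-1$ |
| $D=2$ | $2^r$ | $Ti$ | $j-1$ |
| $D\ge3$ | $k2^r$ | $T$ | $j-\lceil\mu r\rceil$ |

Put $a_{i_0}=1$, $a_{i+1}=\lambda^{T_i}a_i$, and
$$b_{j,r}=a_j\prod_{l=1}^r2^{D/2}e^{2^l/k_l}.$$

*Stages.* The tree $\mathcal T_j$ starts with amplitude $b_{j,j}$ at its root and zero elsewhere. It goes through the stages $r=j,j-1,\dots,1$. Stage $r$ treats the nodes of scale $r$ one after the other. At each of them it applies Lemma 6 with $k_r$, first at the branching and then along each path. This turns amplitude $b_{j,r}$ at the nodes of scale $r$ into amplitude $b_{j,r-1}$ at the nodes of scale $r-1$. The stage costs at most
$$C\,2^{D(j-r)}\,2^rk_r \tag{13}$$
moves.

Nodes of one scale have distinct positions, and only boundedly many other cells are nonzero at any time. So from the beginning of stage $r$ until the last stage ends, the part of the state on $\mathcal T_j$ has spectral norm at most $Cb_{j,r}$. After the last stage it consists of $2^{Dj}$ leaves of amplitude $a_j$, and its spectral norm is $a_j$.

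*Periods.* The run is divided into periods $i=i_0,i_0+1,\dots$. Stage $r$ of $\mathcal T_j$ is executed in period $i(j,r)$. We define $u$ as the state in which all stages with $i(j,r)<i_0$ have been completed, and we put $f=Au$. Only a bounded number of trees have such stages, and all roots lie at the origin. Hence $u$ and $Mu$ have bounded level.

At the beginning of period $i$ the earlier trees carry zero, and $\mathcal T_i$ has completed all its stages. The period has $T_i$ rounds. In round $t=0,\dots,T_i-1$, each leaf of $\mathcal T_i$ starts with amplitude $a=\lambda^ta_i$ and receives one move. This move reduces its amplitude to $\lambda a$, or to zero in the last round. It satisfies $|\langle\rho_c,\zeta\rangle|^2\ge(1-\lambda^2)a^2$.

In the first $T_i/2$ rounds we group the leaves by $q$. By Lemma 7, each group can carry one move of the stages scheduled for this period. All remaining moves at leaves are performed singly.

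In this way at least $T_i2^{Di}/(4q)$ moves can be carried. By (13), the number required is at most $C2^{3i/2}$ if $D=1$, and at most $Ci4^i$ if $D=2$. If $D\ge3$, it is at most
$$Ck\,2^{Di}\sum_{r\ge1}2^{D\lceil\mu r\rceil-(D-2)r}\le C2^{Di}.$$
These constants do not depend on $T$ or $\lambda$. So the schedule is feasible for all large $T$.

*Quality of the steps.* Let $Y_i$ be the largest value, during period $i$, of the sum of the spectral norms of the parts of the state on the trees $\mathcal T_j$ with $j>i$. Suppose that $\|e\|_{\rm op}\le(1+\vartheta)a$ before every group and every single move. Then (12) shows that the run is $\tau$-greedy with
$$\tau=(1-\lambda^2)\,\frac{q-1}{q+1}\,\frac{1-\delta}{(1+\delta)^4(1+\vartheta)^2}. \tag{14}$$

If $D\le2$, the table gives $b_{j,j}\le a_{j-1}(\lambda e^{C/T})^{T_{j-1}}$ for $j>i_0$.

If $D\ge3$, define $\sigma$ and $\sigma_0$ by
$$2^{-\sigma}=\lambda^T,\qquad\sigma_0=\mu^{-1}\big(D/2+k^{-1}\log_2e\big).$$
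When period $i$ begins, the tree $\mathcal T_{i+m}$ has completed all stages $r>m/\mu$. Therefore
$$Y_i\le Ca_i\sum_{m\ge1}2^{-(\sigma-\sigma_0)m}. \tag{15}$$

In both cases, for fixed $\lambda$ and large $T$,
$$Y_i\le C\lambda^{3T_i/4}a_i .$$
In the first half of period $i$ we have $a\ge\lambda^{T_i/2}a_i$, so we may take $\vartheta=C\lambda^{T/4}$. In the second half, $\mathcal T_{i+1}$ is complete and has norm $a_{i+1}\le\lambda a$, while the later trees contribute at most $Y_{i+1}\le C\lambda^{3T/4}a_{i+1}$.

Thus $\vartheta\le\lambda+o(1)$ as $T\to\infty$. Choosing first $\lambda$, $1/q$ and $\delta$ small, and then $T$ large, we make (14) as close to one as we wish. This is the choice for (a), (b) and (c).

For (d), fix instead $\sigma>\sigma_0$ and $q=3$. Choose $T$ so that the schedule is feasible, and put $\lambda=2^{-\sigma/T}$. Then $a\ge2^{-\sigma}a_i$ throughout period $i$, so $\vartheta\le C$ by (15). Hence (14) is a positive constant.

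*The error.* Given $n$, let $i_1>i_0$ be the least index with $T_{i_1-1}2^{D(i_1-1)}\ge n$. None of the constants above depends on $i_1$, and the same estimates give $\varepsilon_0\le C$. At least $n$ steps precede period $i_1$, and the error does not increase. Therefore
$$\varepsilon_n\ge c\,2^{Di_1/2}a_{i_1}.$$

If $D=1$, then $2^{3i_1/2}\le Cn$ and $\log(1/a_{i_1})\le C2^{i_1/2}$. This gives (a).

If $D=2$, then $i_1\le C\log n$ and $\log(1/a_{i_1})\le Ci_1^2$. This gives (b).

If $D\ge3$, then $2^{Di_1}\le Cn$ and $a_{i_1}=2^{-\sigma(i_1-i_0)}$. So $\varepsilon_n\ge cn^{-(\sigma/D-1/2)}$, which gives (c). Letting $\mu\uparrow(D-2)/D$, $k\to\infty$ and $\sigma\downarrow\sigma_0$, the exponent tends to
$$\frac{D}{2(D-2)}-\frac12=\frac1{D-2}.$$
This gives (d) and ends the proof. □

## 4 Alternating Least Squares from a Random Start

In practice the rank-one problem is treated with a few ALS sweeps [1, Section 3], and (G2) is not checked. In the setting of Theorem 1 this can be enough.

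Let $d=2$. By a *sweep* we mean a minimization of the residual with respect to $x_2$, followed by a minimization with respect to $x_1$. The main result of this section is the following.

**Theorem 4** *Let the system be $(1,b,\kappa)$-banded with $G=I\otimes G_2$. Assume that $\varepsilon_0\le U$ and that $\sigma_m\le Ue^{-\mu m}$ for some $\mu>0$ and all $m\geq1$. Compute each $y_n$ by one or more sweeps, starting from an independent standard Gaussian vector $x_1$. Then, for each $n$, with probability at least $1-Ce^{-cn}$,*
$$\varepsilon_n\le CU\exp(-cn^{1/3}).$$

*Proof* A change of basis in the second factor reduces us to $G=I$. The steps satisfy (G1), so (6) holds for every outcome. Take $m=\lceil n^{2/3}\rceil$ and $\Pi=\Pi_{2m+1}$.

Consider one of the first $2n$ steps, and suppose that it starts from an error $e$ with $\varepsilon=\|e\|_M\ge20\kappa^2\omega$. Regard $V=Me$ as a matrix. Then $\|V\|_2\ge\varepsilon$, and $\|(I-\Pi)V\|_2\le\kappa\omega$ by (B1) and (6).

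Let $x$ be the Gaussian vector, and put $p=V^Tx$ and $p'=V^T(I-\Pi)x$. The first update gives a multiple of $w=H^{-1}p$, where $I\le H\le\kappa I$. The second gives
$$\|y\|_M^2\ge\frac{|Vw|^2}{\kappa|w|^2},$$
and further sweeps can only increase $\|y\|_M$. Moreover $|w|\le|p|$, and
$$|\Pi x|\,|Vw|\ge\langle p-p',H^{-1}p\rangle\ge|p|^2/\kappa-|p'|\,|p| .$$

By the Paley–Zygmund inequality, $|p|^2\ge\varepsilon^2/2$ with probability at least $1/12$. By Markov's inequality, each of the bounds
$$|p'|^2\le48\kappa^2\omega^2,\qquad|\Pi x|^2\le48b(2m+2)$$
fails with probability at most $1/48$. When all three bounds hold, $|p'|\le|p|/(2\kappa)$, and hence $\|y\|_M^2\ge c\,\varepsilon^2/m$.

Thus at each step, conditionally on the past, with probability at least $1/24$ either $\varepsilon<20\kappa^2\omega$ or $\cos^2\theta\ge c/m$. By Azuma's inequality this happens in at least $n/48$ of the first $2n$ steps, except with probability $e^{-cn}$. In that case
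$$\varepsilon_{2n}\le\max\{20\kappa^2\omega,\ e^{-cn/m}\varepsilon_0\},$$
and the theorem follows. □

## 5 Examples

*Example 1* Consider systems $B(\xi)u(\xi)=f(\xi)$, where $\xi$ ranges over a tensor grid in $\mathbb R^p$ with positive product weights. Let $B$ and $f$ be polynomials of fixed degree. Assume that
$$G_d\le B(\xi)^TB(\xi)\le\kappa G_d$$
for a fixed positive definite matrix $G_d$. For the energy version, replace $B^TB$ by $B$.

In the basis of discrete orthonormal polynomials the system is banded with $D=p$. It satisfies (C), and $A^Tf$ has bounded level. This is true whether the parameters form one factor or $p$ separate factors. Hence, for any $\kappa$, the relative residual of every $\tau$-greedy run is:

- $O(\exp(-cn^{1/3}))$ if $p=1$, in which case Theorem 4 also applies;
- $O(n^{-\alpha})$ for every $\alpha$ if $p=2$;
- $O(n^{-\alpha})$ for every $\alpha<1/(p-2)$ if $p\ge3$.

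The constants depend neither on the grid nor on the size of $B$. The exponents exceed the general exponent $0.182$ for all $p\le7$.

### 5.1 A model problem: diffusion in the square and in the cube

We use continuous piecewise multilinear elements on a uniform mesh of width $1/N$, with homogeneous Dirichlet conditions, as in [1].

*Example 2* Consider the Poisson equation with $d=2$, solved by minimizing the Euclidean residual. The matrix is $S\otimes B+B\otimes S$, where the stiffness matrix $S$ and the mass matrix $B$ commute. After the change of variable $B\otimes B$ it becomes $T\otimes I+I\otimes T$. Here $T=SB^{-1}$ is positive definite, with condition number $O(N^2)$. Let $f$ have rank $\varrho$.

Split the first factor into $O(\log N)$ spectral subspaces $V_j$, on which $t_j\le T\le2t_j$. In each $V_j$, run the block Lanczos process from the projections of the first factors of $f$. If it stops early, complete the basis with eigenvectors, one in each further block. Let each level consist of two consecutive Lanczos blocks from every $V_j$, and put $G=I\otimes(t_jI+T)^2$ on $V_j\otimes\mathbb R^{N-1}$.

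The system is then $(1,C\varrho\log N,4)$-banded, and $A^Tf$ has level zero. By Lemma 3 and Theorem 1(b), the algorithm of [1] satisfies
$$\varepsilon_n\le C\exp\Big(-c\Big(\frac{n}{\varrho^2\log^2N}\Big)^{1/3}\Big)\|f\|_2,$$
with absolute constants.

*Example 3* Consider the energy version for $-\nabla\cdot(a\nabla u)=f$ in $(0,1)^d$, where $d\in\{2,3\}$ and $1\le a\le\kappa$. Let $a$ be a cosine polynomial in $\pi x_1,\dots,\pi x_{d-1}$, whose coefficients are bounded measurable functions of $x_d$.

In each variable use the $L^2$-normalized interpolants $s_i$ of $\sin(\pi ix)$, for $1\le i<N$. The sine series of $s_i$ contains only frequencies congruent to $\pm i$ modulo $2N$. Therefore
$$\int_0^1\cos(\pi qx)\,s_is_j\,dx=\int_0^1\cos(\pi qx)\,s_i's_j'\,dx=0\qquad\text{if }|i-j|>q .$$
So the stiffness matrix $M$ is separable and banded, with $D=d-1$. The Poisson stiffness matrix $G$ satisfies (B3) and (L). The norm $\|\cdot\|_{(s)}$ is a discrete energy norm with $s$ additional derivatives in the first $d-1$ variables.

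Let $u_N$ be the Finite Element solution. By Theorem 2, for every $s\ge1$ the energy error of a $\tau$-greedy run satisfies
$$\varepsilon_n\le Cn^{-s/(d-1)}\|u_N\|_{(s)},$$
uniformly in the mesh. If $f$ is a sine polynomial in the first $d-1$ variables, then Lemma 3 applies. The convergence is then $O(\exp(-cn^{1/3}))$ in the square, and faster than every power in the cube.

## 6 Concluding Remarks

We have shown that, for the banded systems considered here, the worst-case behaviour of greedy rank-one updates is governed by the dimension of the band pattern. Up to dimension two the algorithm preserves regularity of every finite order $s\ge1$. For $D\ge3$ and commuting factors it does so for $1\le s<D/(D-2)$, and the resulting rate is the best one valid for all $\tau>0$.

Three questions remain open. First, Theorem 3 uses steps that are exact in the first factor but only nearly optimal in the second. We do not know whether exact global minimization can also converge algebraically when $D\ge3$, or whether it improves the exponent $1/3$ when $D=1$. Second, for $D=2$ there is a gap between Theorem 2 and Theorem 3(b). Third, outside the setting of Theorem 4 we assume (G2), and we have not shown that a fixed number of ALS sweeps provides it.

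## References

1. A. Ammar, F. Chinesta and A. Falcó. *On the convergence of a greedy rank-one update algorithm for a class of linear systems*. Arch. Comput. Methods Eng. **17** (2010), pp. 473–486.
2. A. Ammar, B. Mokdad, F. Chinesta and R. Keunings. *A new family of solvers for some classes of multidimensional partial differential equations encountered in kinetic theory modeling of complex fluids*. J. Non-Newtonian Fluid Mech. **139** (2006), pp. 153–176.
3. M. Azaïez, F. Ben Belgacem, J. Casado-Díaz, T. Chacón Rebollo and F. Murat. *An intrinsic Proper Generalized Decomposition for parametric symmetric elliptic problems*. arXiv:1707.01492.
4. M. Bachmayr and W. Dahmen. *Adaptive near-optimal rank tensor approximation for high-dimensional operator equations*. Found. Comput. Math. **15** (2015), pp. 839–898.
5. L. Chen, Q. Li, Y. Ye and P. Zhang. *Convergence analysis of variable-separation-based model reduction for linear parametric partial differential equations*. arXiv:2610.34139.
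6. J. M. Combes and L. Thomas. *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*. Comm. Math. Phys. **34** (1973), pp. 251–270.
7. E. B. Davies. *Explicit constants for Gaussian upper bounds on heat kernels*. Amer. J. Math. **109** (1987), pp. 319–333.
8. R. A. DeVore and V. N. Temlyakov. *Some remarks on greedy algorithms*. Adv. Comput. Math. **5** (1996), pp. 173–187.
9. S. Demko, W. F. Moss and P. W. Smith. *Decay rates for inverses of band matrices*. Math. Comp. **43** (1984), pp. 491–499.
10. L. E. Figueroa and E. Süli. *Greedy approximation of high-dimensional Ornstein–Uhlenbeck operators*. Found. Comput. Math. **12** (2012), pp. 573–623.
11. J. M. Klusowski and J. W. Siegel. *Sharp convergence rates for matching pursuit*. arXiv:2307.07679.
12. E. Kopecká and A. Paszkiewicz. *Strange products of projections*. Israel J. Math. **219** (2017), pp. 271–286.
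13. C. Le Bris, T. Lelièvre and Y. Maday. *Results and questions on a nonlinear approximation approach for solving high-dimensional partial differential equations*. Constr. Approx. **30** (2009), pp. 621–651.
14. V. N. Temlyakov. *Greedy approximation*. Acta Numerica **17** (2008), pp. 235–409.
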